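# A STRONGLY CONVERGENT METHOD OF KRASNOSEL'SKII–MANN TYPE WITH RESIDUAL $O(1/N^2)$ FOR THE MULTIPLE-SETS SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the multiple-sets split feasibility problem in Hilbert spaces through the residual $V=(I-P_1)+A^*(I-P_2)A$, where each of $P_1,P_2$ is a product or a convex combination of projections. We assume only that $V$ has a zero, which holds whenever the problem is solvable. Our method does not use $\|A\|$ and converges strongly to the solution of a given strongly monotone Lipschitz variational inequality over the zeros of $V$. It reaches $\|Vx\|\le\varepsilon$ with $O(\varepsilon^{-1/2})$ applications of $A$ and $A^*$ and $O(\min\{\varepsilon^{-1},(m/\varepsilon)^{1/2}\})$ projections onto each set. Here $m$ is the length of the longer product, and the constants do not depend on the number of sets. In infinite dimensions and for $\|A\|\le1$, the first bound is optimal among deterministic methods. So is the second when $P_1$ and $P_2$ are both products and $m\ge10$.

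**Key words:** Multiple-sets split feasibility problem, products of projections, variational inequality, complexity.

**AMS Mathematics classification:** 47J25, 47H09, 90C25, 90C60.

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces, with adjoint $A^*$. Let $C_1,\dots,C_p\subset H_1$ and $Q_1,\dots,Q_r\subset H_2$ be nonempty, closed and convex. The multiple-sets split feasibility problem (MSSFP) asks for a point of

$$\Gamma=\Big\{x\in\bigcap_{i=1}^pC_i:\ Ax\in\bigcap_{j=1}^rQ_j\Big\}.\tag{1.1}$$

Censor *et al* [10] formulated this problem and treated it by a projected gradient method. Xu [24] gave methods of Krasnosel'skii–Mann type in infinite dimensions. For $p=r=1$, López *et al* [18] found step sizes that avoid $\|A\|$. Buong [9] collected the metric projections into two mappings, in one of four ways:

(c1) $P_1=P_{C_p}\cdots P_{C_1}$, $\ P_2=P_{Q_r}\cdots P_{Q_1}$;

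(c2) $P_1=\sum_i\alpha_iP_{C_i}$, $\ P_2=\sum_j\beta_jP_{Q_j}$;

(c3) $P_1=P_{C_p}\cdots P_{C_1}$, $\ P_2=\sum_j\beta_jP_{Q_j}$;

(c4) $P_1=\sum_i\alpha_iP_{C_i}$, $\ P_2=P_{Q_r}\cdots P_{Q_1}$.

Each family of weights is positive and sums to one. We put $m=\max\{p,r\}$, $1$, $p$, $r$ in these four cases, respectively.

With these mappings, Anh [3] considered the iterations

$$x^{k+1}=(1-\gamma_k)x^k+\gamma_kT_kx^k,\qquad T_k=P_1-\tau_kA^*(I-P_2)A,\tag{1.2}$$

$$x^{k+1}=(I-t_k\mu F)[(1-\gamma_k)I+\gamma_kT_k]x^k.\tag{1.3}$$

Here $\tau_k$ is computed without $\|A\|$, and $F:H_1\to H_1$ and $\mu$ satisfy

(F) $F$ is $\eta$-strongly monotone and $\tilde L$-Lipschitz, and $0<\mu<2\eta/\tilde L^2$.

For $\Gamma\ne\emptyset$ and suitable parameters, Theorem 3.1 of [3] gives weak convergence of (1.2) to a point of $\Gamma$. Theorem 3.2 of [3] gives strong convergence of (1.3) to the solution of the variational inequality for $F$ over $\Gamma$. Neither theorem provides a rate.

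We measure the speed of convergence by the residual $I-T_k$ with $\tau_k=1$:

$$V=(I-P_1)+A^*(I-P_2)A,\qquad Z=V^{-1}(0).\tag{1.4}$$

Any other fixed weight $\tau>0$ reduces to this one on multiplying $A$ and the $Q_j$ by $\sqrt\tau$. If $\Gamma\ne\emptyset$, then $Z=\Gamma$. The set $Z$ can also be nonempty when $\Gamma$ is empty.

A suitable relaxation of $I-V$ is nonexpansive. Hence Halpern's method gives $\|Vx\|=O(1/N)$ after $N$ evaluations of $V$; see Sabach and Shtern [21], Lieder [17], and the parameter-free version of Diakonikolas [12]. Boţ and Nguyen [8], and recently Zhang *et al* [26], obtained $o(1/N)$. Park and Ryu [20] showed that the order $1/N$ is optimal in the worst case for a general nonexpansive mapping. Rates for projection-based Halpern methods under additional error bounds are given in [5].

In case (c2), $V$ is the gradient of a smooth convex function, and the rate $O(1/N^2)$ is known; see Kim and Fessler [14] and Lan *et al* [15]. In the other three cases $V$ is in general not a gradient. Baillon *et al* [4] even proved that the cycles of three or more projections have no variational characterization. To our knowledge, the best published rates in these cases, for general sets and general $p,r$, are the nonexpansive ones above.

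In this paper we prove the following.

- In all four cases, under (F) and $Z\ne\emptyset$, a modification of (1.3) converges strongly without using $\|A\|$. After $N$ applications of $A$ and $A^*$ its residual is $O(1/N^2)$, with a constant independent of $p$ and $r$. By then it has made $O(N\min\{N,\sqrt m\})$ projections onto each set (Theorem 3.2).
- In $\ell^2$, for $\|A\|\le1$, no deterministic method has a better worst-case order in the number of applications of $A$ and $A^*$. In case (c1) with $m\ge10$, the same holds for the number of projections, including its dependence on $m$. The competing method may project in any order and at any points (Theorem 4.1).

The main device is a sequential pass through the sets in which each set remembers its previous correction, somewhat as in Dykstra's algorithm [13]. One pass solves exactly a proximal step for a strongly monotone problem in the corrections. A dual description of cycles by such vectors appears in Alwadani *et al* [2].

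Several other tools are borrowed. The step sizes follow the accelerated primal-dual method of Chambolle and Pock [11], extended to monotone operators in [7]. Making several cheap steps for each expensive one is the sliding technique; see [16]. Distance estimates are turned into residual estimates by the accumulative regularization of Allen-Zhu [1] and Lan *et al* [15], and our acceptance test is a relative error criterion as in [22]. The lower bounds use the adversary arguments of Nemirovsky [19] and of Woodworth and Srebro [23].

Section 2 collects the auxiliary facts. The method is defined and analysed in Section 3. Section 4 contains the examples that give the lower bounds.

## 2. Preliminaries

A mapping $G$ on a real Hilbert space $H$ is $\sigma$-strongly monotone if $\langle Gx-Gy,x-y\rangle\ge\sigma\|x-y\|^2$ for all $x,y$, and monotone if this holds with $\sigma=0$. For $c\in H$, we write $I-c$ for the mapping $x\mapsto x-c$.

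**Lemma 2.1** [6, Chapters 20–23] *Let $V:H\to H$ be monotone and continuous. Then $Z=V^{-1}(0)$ is closed and convex. For $\sigma>0$ and $c\in H$, the mapping $V+\sigma(I-c)$ has exactly one zero $J_\sigma c$, and*

$$\sigma\|x-J_\sigma c\|\le\|Vx+\sigma(x-c)\|\qquad(x\in H).\tag{2.1}$$

*The mapping $J_\sigma$ is nonexpansive and fixes each point of $Z$. If $Z\ne\emptyset$, then $J_\sigma c\to P_Zc$ strongly as $\sigma\downarrow0$.*

**Lemma 2.2** [25] *Under* (F), *the mapping $I-\mu F$ has Lipschitz constant $\lambda=\sqrt{1-\mu(2\eta-\mu\tilde L^2)}<1$. If $Z$ is nonempty, closed and convex, then the problem*

$$z_*\in Z,\qquad\langle Fz_*,z_*-z\rangle\le0\quad\forall z\in Z\tag{2.2}$$

*has a unique solution, and $z_*=P_Z(I-\mu F)z_*$.*

The next identity follows by expanding the squares.

**Lemma 2.3** *If $y=u-ag'$ and $u^+=u-ag$, then for every $z$,*

$$2a\langle g,y-z\rangle=\|u-z\|^2-\|u^+-z\|^2+a^2\|g-g'\|^2-a^2\|g'\|^2.$$

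We now bring the four cases into one form. If $P_1$ is a product, take $\mathcal H_1=H_1$ with the list of sets $C_1,\dots,C_p$. If $P_1$ is a convex combination, take $\mathcal H_1=H_1^p$ with the inner product $\sum_i\alpha_i\langle x_i,y_i\rangle$ and the single set $C_1\times\dots\times C_p$. In this case embed $H_1$ isometrically as the diagonal; the adjoint of the embedding is $(x_i)\mapsto\sum_i\alpha_ix_i$.

Define $\mathcal H_2$ and its list in the same way, and extend the shorter list to length $m$ by copies of the whole space. Let $K_j\subset\mathcal H=\mathcal H_1\times\mathcal H_2$ be the product of the $j$-th sets of the two lists, and let $Bx=(x,Ax)\in\mathcal H$. Then

$$V=B^*SB,\qquad S=I-P_{K_m}\cdots P_{K_1},\qquad\|B\|^2\le\Lambda:=1+\|A\|^2.\tag{2.3}$$

The mapping $S$ is monotone and $2$-Lipschitz. Hence $V$ is monotone and $2\Lambda$-Lipschitz.

**Definition 2.1** Let $y\in\mathcal H$, $\bar s=(\bar s^1,\dots,\bar s^m)\in\mathcal H^m$ and $\theta\ge0$. The *sweep* $s=\mathrm{Sw}(y,\bar s,\theta)\in\mathcal H^m$ is computed for $j=1,\dots,m$ by

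$$\xi^j=y-\sum_{i<j}s^i+\theta\bar s^j,\qquad s^j=\frac{\xi^j-P_{K_j}\xi^j}{1+\theta}.\tag{2.4}$$

A sweep projects once onto each $C_i$ and each $Q_j$. We call it *plain* if $\theta=0$. In that case $y-\sum_{i\le j}s^i=P_{K_j}\cdots P_{K_1}y$, and so $\sum_js^j=Sy$. On $\mathcal H^m$ we use the norm $\|s\|^2=\sum_j\|s^j\|^2$.

**Lemma 2.4** *Let $s=\mathrm{Sw}(y,\bar s,\theta)$, and let $s_*$ be the plain sweep at a point $y_*$. Put $q=\sum_js^j$ and $q_*=Sy_*$. Then*

$$2\langle q-q_*,y-y_*\rangle\ge\|q-q_*\|^2+(1+\theta)\|s-s_*\|^2-\theta\|\bar s-s_*\|^2+\theta\|s-\bar s\|^2.\tag{2.5}$$

*Proof.* By (2.4), $s^j$ is normal to $K_j$ at the point

$$P_{K_j}\xi^j=y-\sum_{i\le j}s^i-\theta(s^j-\bar s^j).$$

Likewise, $s_*^j$ is normal to $K_j$ at $y_*-\sum_{i\le j}s_*^i$. Write $\tilde s=s-s_*$. Monotonicity of the normal cone gives

$$\Big\langle\tilde s^j,\ y-y_*-\sum_{i\le j}\tilde s^i-\theta(s^j-\bar s^j)\Big\rangle\ge0.$$

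Sum over $j$ and use the identities

$$2\sum_j\sum_{i\le j}\langle\tilde s^j,\tilde s^i\rangle=\|q-q_*\|^2+\|\tilde s\|^2,\qquad 2\langle\tilde s,s-\bar s\rangle=\|\tilde s\|^2-\|\bar s-s_*\|^2+\|s-\bar s\|^2.\qquad\square$$

## 3. Main Results

We first define the iteration that replaces (1.2). In this definition and in Theorem 3.1, $B$ may be any bounded linear operator from $H_1$ into a Hilbert space, and $K_1,\dots,K_m$ any nonempty closed convex subsets of that space. The mapping $S$ is defined as in (2.3).

Let $\nu=\lceil\sqrt m\rceil$. Divide the positive integers into consecutive blocks $I_1,I_2,\dots$, where $I_n$ has $8\min\{n,\nu\}$ elements. Put $a_0=1/8$, $b_0=0$ and

$$a_t=\tfrac18\max\{1,n/\nu\}\quad(t\in I_n),\qquad b_t=a_1+\dots+a_t.$$

Then

$$\sum_{t\in I_n}a_t=n,\qquad \tfrac18\le a_t\le2a_{t-1}.\tag{3.1}$$

Given $x_0\in H_1$ and $L>0$, let $\rho_n=n/36$ and $\gamma_n=\rho_n/L$. Start with $u_0=x_0$, $\zeta_0=Bx_0$, the plain sweep $s_0$ at $\zeta_0$, and $v_0=q_0=S\zeta_0$. For $n\ge1$, set

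$$x_n=u_{n-1}-\gamma_nB^*v_{n-1},\qquad v_n=\frac1n\sum_{t\in I_n}a_tw_t,\qquad u_n=u_{n-1}-\gamma_nB^*v_n,\tag{3.2}$$

where the $w_t$, $t\in I_n$, are computed successively from

$$\begin{aligned}
w_t&=\frac{\rho_nv_{n-1}+Bx_n-\zeta_{t-1}+a_tq_{t-1}}{\rho_n+a_t},\\
y_t&=\zeta_{t-1}-a_t(q_{t-1}-w_t),\\
s_t&=\mathrm{Sw}(y_t,s_{t-1},b_{t-1}/a_t),\qquad q_t=\sum_js_t^j,\\
\zeta_t&=\zeta_{t-1}-a_t(q_t-w_t).
\end{aligned}\tag{3.3}$$

In the setting (2.3), the first step $x_1=x_0-\gamma_1Vx_0$ has the form (1.2). Later steps use a growing relaxation parameter, and the sweeps with memory supply the direction. The first $N$ steps need at most $N+1$ applications of each of $B$ and $B^*$, and at most $9N\min\{N,\nu\}$ sweeps.

**Theorem 3.1** *Let $L\ge\|B\|^2$, let $x_*$ be a zero of $B^*SB$, and put $v_*=SBx_*$. Then* (3.2)–(3.3) *gives, for all $m\ge1$ and $N\ge1$,*

$$\|v_N-v_*\|\le\frac{37\sqrt L}{N}\|x_0-x_*\|.\tag{3.4}$$

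*Proof.* Let $y_*=Bx_*$, and let $s_*$ be the plain sweep at $y_*$. A tilde denotes the difference from the reference value. This value is $x_*$ for $x_n,u_n$; it is $y_*$ for $y_t,\zeta_t$; it is $v_*$ for $v_n,w_t,q_t$; and it is $s_*$ for $s_t$.

Fix $t\in I_n$. Multiplying (2.5) by $a_t$ gives

$$2a_t\langle\tilde q_t,\tilde y_t\rangle\ge a_t\|\tilde q_t\|^2+b_t\|\tilde s_t\|^2-b_{t-1}\|\tilde s_{t-1}\|^2+b_{t-1}\|s_t-s_{t-1}\|^2.\tag{3.5}$$

Lemma 2.3, with $g=q_t-w_t$ and $g'=q_{t-1}-w_t$, gives

$$2a_t\langle q_t-w_t,\tilde y_t\rangle=\|\tilde\zeta_{t-1}\|^2-\|\tilde\zeta_t\|^2+a_t^2\|q_t-q_{t-1}\|^2-a_t^2\|q_{t-1}-w_t\|^2.\tag{3.6}$$

We claim that

$$a_t^2\|q_t-q_{t-1}\|^2\le b_{t-1}\|s_t-s_{t-1}\|^2+\tfrac14\big(a_t\|\tilde q_t\|^2+a_{t-1}\|\tilde q_{t-1}\|^2\big).\tag{3.7}$$

If $n\le\nu$, then $a_t=a_{t-1}=1/8$, and the claim follows from $\|q_t-q_{t-1}\|^2\le2\|\tilde q_t\|^2+2\|\tilde q_{t-1}\|^2$. If $n>\nu$, then $n\ge2$ and

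$$ma_t^2\le n^2/64\le n(n-1)/2\le b_{t-1}.$$

The claim then follows from $\|q_t-q_{t-1}\|^2\le m\|s_t-s_{t-1}\|^2$.

Put $E_t=\|\tilde\zeta_t\|^2+b_t\|\tilde s_t\|^2+\frac34a_t\|\tilde q_t\|^2$. Subtracting (3.6) from (3.5), and using (3.7) and (3.1), we obtain

$$\begin{aligned}
2a_t\langle\tilde w_t,\tilde y_t\rangle&\ge E_t-E_{t-1}+\tfrac12a_{t-1}\|\tilde q_{t-1}\|^2+a_t^2\|q_{t-1}-w_t\|^2\\
&\ge E_t-E_{t-1}+a_t\big(\tfrac14\|\tilde q_{t-1}\|^2+\tfrac18\|q_{t-1}-w_t\|^2\big)\\
&\ge E_t-E_{t-1}+\tfrac1{12}a_t\|\tilde w_t\|^2.
\end{aligned}\tag{3.8}$$

The last step uses $(X+Y)^2\le12(X^2/4+Y^2/8)$.

The first two lines of (3.3) give $Bx_n=y_t+\rho_n(w_t-v_{n-1})$. Therefore

$$2\langle\tilde w_t,B\tilde x_n\rangle=2\langle\tilde w_t,\tilde y_t\rangle+\rho_n\big(\|\tilde w_t\|^2-\|\tilde v_{n-1}\|^2+\|w_t-v_{n-1}\|^2\big).$$

Multiply by $a_t$ and sum over $t\in I_n$. By (3.8) and convexity of the squared norm,

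$$2n\langle\tilde v_n,B\tilde x_n\rangle\ge\sum_{t\in I_n}(E_t-E_{t-1})+\frac{n^2+3n}{36}\|\tilde v_n\|^2-\frac{n^2}{36}\|\tilde v_{n-1}\|^2+\frac{n^2}{36}\|v_n-v_{n-1}\|^2.\tag{3.9}$$

On the other hand, $B^*v_*=0$, so $\langle\tilde v_n,B\tilde x_n\rangle=\langle B^*v_n,\tilde x_n\rangle$. Lemma 2.3 applied to (3.2), together with $\|B\|^2\le L$, yields

$$2n\langle\tilde v_n,B\tilde x_n\rangle\le36L\big(\|\tilde u_{n-1}\|^2-\|\tilde u_n\|^2\big)+\frac{n^2}{36}\|v_n-v_{n-1}\|^2.\tag{3.10}$$

Compare (3.9) with (3.10), use $n^2+3n\ge(n+1)^2$, and sum over $n\le N$. This gives

$$\frac{(N+1)^2}{36}\|\tilde v_N\|^2\le36L\|\tilde x_0\|^2+E_0+\frac1{36}\|\tilde v_0\|^2.$$

Finally, $\|\tilde v_0\|=\|\tilde q_0\|\le2\|\tilde\zeta_0\|$ and $\|\tilde\zeta_0\|^2\le L\|\tilde x_0\|^2$. The right-hand side is thus at most $(36+\frac{11}8+\frac19)L\|\tilde x_0\|^2$, and (3.4) follows. $\square$

We now combine this iteration with the steepest-descent step. From here on $B$ and $K_j$ are those of (2.3). With $\lambda$ from Lemma 2.2, put

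$$\kappa=(1-\lambda)/4,\qquad\delta=\kappa/14.$$

For $x,c\in H_1$ and $0<\sigma\le\ell$, define $\mathcal R(x;c,\sigma,\ell)$ as follows. In the space $\mathcal H\times H_1$, take

$$\hat Bz=(Bz,\sqrt\sigma z),\qquad\hat K_1=K_1\times\{\sqrt\sigma c\},\qquad\hat K_j=K_j\times H_1\quad(j\ge2).$$

Run (3.2)–(3.3) for these data, with $x_0=x$ and $L=2\ell$, for $N=\lceil53\delta^{-1}\sqrt{\ell/\sigma}\,\rceil$ steps. Write $v_N=(v_N',v_N'')\in\mathcal H\times H_1$, and set

$$\mathcal R(x;c,\sigma,\ell)=c+\sigma^{-1/2}v_N''.$$

**Method.** Choose $x^0\in H_1$ and put $\ell=1$. For $k=0,1,\dots$, let $\sigma=2^{-k}$ and $c^k=(I-\mu F)x^k$, and make the following *trial*.

1. Put $z_0=x^k$, $c_0=c^k$ and $J=\log_2(\ell/\sigma)$. For $i=0,\dots,J$, compute
$$z_{i+1}=\mathcal R(z_i;c_i,2^i\sigma,\ell),\qquad c_{i+1}=\tfrac12(c_i+z_{i+1}).\tag{3.11}$$
2. Let $x^+=z_{J+1}$. Accept $x^{k+1}=x^+$ if
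$$\|Vx^++\sigma(x^+-c^k)\|\le\kappa\sigma\|x^+-x^k\|.\tag{3.12}$$
Otherwise double $\ell$ and repeat the trial.

The current value of $\ell$ is kept when $k$ increases.

**Theorem 3.2** *Let $P_1,P_2$ be given by any of* (c1)–(c4). *Assume* (F) *and $Z\ne\emptyset$. Let $z_*$ solve* (2.2), *and put*

$$R=\max\{\|x^0-z_*\|,\ \mu\|Fz_*\|/(2\kappa)\}.$$

*There is a constant $D$, depending only on $\kappa$, for which the following hold.*

(i) *At most $\lceil\log_2\Lambda\rceil$ trials are rejected in the whole run, and $x^k\to z_*$ strongly.*

(ii) *For $k\ge1$, let $N_k$ be the total number of applications of $A$ and $A^*$, and $n_k$ the total number of sweeps, used to obtain $x^k$. Then*

$$\|Vx^k\|\le4R\,2^{-k},\qquad N_k\le D\sqrt{\Lambda2^k},\qquad n_k\le D\min\big\{\Lambda2^k,\sqrt{m\Lambda2^k}\big\}.\tag{3.13}$$

*In particular, $\|Vx^k\|\le4D^2\Lambda R/N_k^2$. The mapping $F$ has been evaluated $k$ times.*

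(iii) *If $\Gamma\ne\emptyset$, then $Z=\Gamma$, and all the distances $d(x^k,C_i)$ and $d(Ax^k,Q_j)$ are $o(1/N_k)$.*

*Proof.* *Step 1: the mapping $\mathcal R$.* Suppose $\ell\ge\Lambda$, and let $\hat S$ correspond to the sets $\hat K_j$. Then

$$\hat S\hat Bz=(SBz,\sqrt\sigma(z-c)),\qquad\hat B^*\hat S\hat B=V+\sigma(I-c),\qquad\|\hat B\|^2\le2\ell.$$

Apply Theorem 3.1 with $x_*=J_\sigma c$. The second component of $v_*$ is $\sqrt\sigma(J_\sigma c-c)$, and $37\sqrt2<53$. Hence

$$\|\mathcal R(x;c,\sigma,\ell)-J_\sigma c\|\le\delta\|x-J_\sigma c\|.\tag{3.14}$$

*Step 2: every trial with $\ell\ge\Lambda$ is accepted.* We adapt the argument of [15] to monotone mappings. Put $\sigma_i=2^i\sigma$ and $G_i=V+\sigma_i(I-c_i)$. Let $z_i^*$ be the zero of $G_i$, and let $d_i=\|z_i-z_i^*\|$. By (3.11),

$$G_{i+1}=G_i+\sigma_i(I-z_{i+1}).\tag{3.15}$$

Thus $G_iz_{i+1}^*=\sigma_i(z_{i+1}-z_{i+1}^*)$, and monotonicity of $G_i$ gives $\langle z_{i+1}-z_{i+1}^*,z_{i+1}^*-z_i^*\rangle\ge0$. Together with (3.14), this implies

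$$d_{i+1}\le\|z_{i+1}-z_i^*\|\le\delta d_i.$$

Consequently $d_i\le\delta^id_0$ and $\|z_{i+1}-z_i\|\le(1+\delta)\delta^id_0$. Since $\delta\le1/4$,

$$\|x^+-z_{i+1}\|\le\frac{1+\delta}{1-\delta}\,\delta^{i+1}d_0\le2\delta\,4^{-i}d_0.$$

The mapping $G_J$ is $3\ell$-Lipschitz and $\ell=2^J\sigma$, so

$$\|G_Jx^+\|\le3\ell\,\delta^{J+1}d_0\le3\delta\sigma d_0.$$

Summing (3.15), we find

$$\|G_0x^+\|\le\|G_Jx^+\|+\sum_{i<J}\sigma_i\|x^+-z_{i+1}\|\le7\delta\sigma d_0=\tfrac\kappa2\sigma d_0.$$

By (2.1), $\sigma d_0\le\sigma\|x^k-x^+\|+\|G_0x^+\|$. Since $\kappa\le1$, the last two inequalities give (3.12).

It follows that $\ell$ is doubled only while $\ell<\Lambda$. This proves the bound on rejections and shows that always $\ell<2\Lambda$.

*Step 3: convergence and the residual.* Put

$$c_*=(I-\mu F)z_*,\qquad e_k=\|x^k-z_*\|,\qquad\epsilon_k=\|J_{2^{-k}}c_*-z_*\|.$$

By Lemmas 2.1 and 2.2, $\epsilon_k\to0$ and $\epsilon_k\le\|c_*-z_*\|\le2\kappa R$. By (2.1) and (3.12),

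$$\|x^{k+1}-J_{2^{-k}}c^k\|\le\kappa(e_{k+1}+e_k).$$

Since $\|c^k-c_*\|\le\lambda e_k$, we obtain $e_{k+1}\le\kappa(e_{k+1}+e_k)+\lambda e_k+\epsilon_k$. As $\lambda=1-4\kappa$, this reads

$$e_{k+1}\le(1-\chi)e_k+\chi\frac{\epsilon_k}{2\kappa},\qquad\chi=\frac{2\kappa}{1-\kappa}\in(0,1).$$

Therefore $e_k\le R$ for all $k$, and $e_k\to0$. This completes (i). Using (3.12) once more,

$$\begin{aligned}
2^k\|Vx^{k+1}\|&\le\|x^{k+1}-c^k\|+\kappa\|x^{k+1}-x^k\|\\
&\le e_{k+1}+\|z_*-c_*\|+\lambda e_k+2\kappa R\le(1+\lambda+4\kappa)R=2R.
\end{aligned}$$

This is the first estimate in (3.13).

*Step 4: the cost.* All implied constants in this step depend only on $\kappa$. Put $\varrho=\ell/\sigma$. The $i$-th call of $\mathcal R$ in a trial makes $O(\sqrt{2^{-i}\varrho})$ steps of (3.2). It therefore makes $O(\min\{2^{-i}\varrho,\sqrt{m2^{-i}\varrho}\})$ sweeps. The test (3.12) adds one evaluation of $V$.

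Summing over $i$, a trial costs $O(\sqrt\varrho)$ applications of $A$ and $A^*$ and $O(\min\{\varrho,\sqrt{m\varrho}\})$ sweeps. The ratio $\varrho$ doubles after every trial, accepted or not. In the trial that produces $x^k$ it is at most $2\Lambda\cdot2^{k-1}$. Summing the geometric series completes (ii).

*Step 5: the solvable case.* Let $z\in\Gamma$. The plain sweep at $Bz$ is zero, so $z\in Z$. For $x\in H_1$, let $s$ be the plain sweep at $Bx$. By (2.5), $\|s\|^2\le2\langle Vx,x-z\rangle$. Since $Bx-\sum_{i\le j}s^i\in K_j$,

$$d(Bx,K_j)^2\le m\|s\|^2\le2m\|Vx\|\,\|x-z\|\qquad(1\le j\le m).$$

Thus $Vx=0$ implies $x\in\Gamma$, and $Z=\Gamma$. Taking $x=x^k$ and $z=z_*$, we get

$$d(Bx^k,K_j)^2\le8mD^2\Lambda R\,e_k/N_k^2=o(N_k^{-2}).$$

Each of $d(x^k,C_i)^2$ and $d(Ax^k,Q_j)^2$ occurs with a fixed positive weight in one of these $m$ squared distances. This proves (iii). $\square$

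**Remarks**

1. Take $F=I-x^0$ and $\mu=1$. Then $\kappa=1/4$, $z_*=P_Zx^0$ and $R=2d(x^0,Z)$. The method needs no constant of the problem, and $D$ is an absolute constant.

2. If some $C_i$ is bounded, then $\langle Vx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$. A coercive continuous monotone mapping is onto [6], so $Z\ne\emptyset$ whether or not $\Gamma$ is empty. For $A=0$ and $P_1=P_{C_p}\cdots P_{C_1}$, the set $Z$ consists of the fixed points of $P_1$. Whenever such a point exists, (3.13) gives $\|x^k-P_1x^k\|=O(n_k^{-2})$, even if the sets do not intersect.

3. The bound on $N_k$ extends to arbitrary nonexpansive $P_1$ and $P_2$. Take $S=I-P_1\times P_2$, $\nu=\infty$ and $q_t=Sy_t$. In the proof of Theorem 3.1, delete the terms containing $s_t$. Then (3.5) expresses nonexpansiveness, and only the first case of (3.7) occurs. In $\mathcal R$, use $\hat S(y,w)=(Sy,w-\sqrt\sigma c)$. Parts (i) and (ii) remain valid, with at most $D\Lambda2^k$ evaluations of each of $P_1,P_2$ in place of the sweeps.

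## 4. Worst-Case Examples

In this section $H_1=H_2=\ell^2$. Fix $p$, $r$ and one of (c1)–(c4). Call a problem *normalized* if $\|A\|\le1$ and $\Gamma$ contains a point of norm at most $1$.

A *deterministic method* makes a sequence of queries and returns a point $\hat x$. Each query asks for one value $Ax$, $A^*y$, $P_{C_i}x$ or $P_{Q_j}y$. The type, index and argument of a query, as well as the output, may be arbitrary functions of the earlier answers.

Part (i) below is the classical bound for linear equations [19]. We include its short proof because part (ii) uses the same vectors.

**Theorem 4.1** (i) *For every deterministic method that applies $A$ and $A^*$ at most $N$ times in total, there is a normalized problem on which*

$$\|V\hat x\|\ge\frac1{12(N+1)^2}.$$

(ii) *Let $m\ge10$, and let $n\ge1$ be an integer. For every deterministic method that makes at most $nm$ projections in total, there is a normalized problem on which*

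$$\|V\hat x\|\ge\frac1{5000}\min\Big\{\frac1n,\frac m{n^2}\Big\}.$$

*In each part, queries of the other kind are unrestricted.*

*Proof.* We shall choose orthonormal vectors $e_1,\dots,e_d,f_1,\dots,f_d$ while the method runs. Put

$$X=\operatorname{span}\{e_l\},\qquad z=d^{-1/2}\sum_le_l,\qquad h_1=e_1,\qquad h_l=\frac{e_l-e_{l-1}}{\sqrt2}\quad(l\ge2).$$

Then $\|z\|=1$, and $z\perp h_l$ for $l\ge2$. The $h_l$ with odd $l$ are orthonormal, and so are those with even $l$.

Define $W:X\to\mathbb R^d$ by $Wx=(\langle x,h_l\rangle)_l$. We have $\langle x,e_l\rangle=(Wx)_1+\sqrt2\sum_{i=2}^l(Wx)_i$, so $\langle x,e_l\rangle^2\le(2l-1)\|Wx\|^2$. Hence

$$\|W\|^2\le2,\qquad\|W^{-1}\|=\|(W^*)^{-1}\|\le d.\tag{4.1}$$

In both parts, $\hat x$ will be orthogonal to $e_l$ for $l>d/2$. The vector $e=P_X(\hat x-z)$ then satisfies

$$\|e\|\ge1/\sqrt2.\tag{4.2}$$

By adding dummy queries, we may assume that the method makes exactly the number of queries considered below.

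(i) Let $d=2N+2$, and take

$$Ax=2^{-1/2}\sum_l\langle x,h_l\rangle f_l,\qquad C_i=\ell^2,\qquad Q_j=\{Az\}=\{(2d)^{-1/2}f_1\}.$$

Fix $e_1,f_1$ in advance. At the $l$-th query to $A$ or $A^*$, choose $e_{l+1},f_{l+1}$ orthogonal to the arguments of all such queries so far, including the present one. The answer then involves only the terms with index at most $l+1$. After the output is given, choose the remaining vectors orthogonal to all these arguments and to $\hat x$.

The resulting problem is normalized, and $V\hat x=A^*A(\hat x-z)=\frac12W^*We$. By (4.1) and (4.2), $\|V\hat x\|\ge1/(2\sqrt2d^2)$, which proves (i).

(ii) We construct $m$ affine subspaces $U_1,\dots,U_m$. If $P_1$ is a product of length $m$, take $C_j=U_j$, $A=0$ and all $Q_j=\ell^2$. Otherwise take $Q_j=U_j$, $A=I$ and all $C_i=\ell^2$. In either case $V=I-P_{U_m}\cdots P_{U_1}$.

*The sets.* Let $M=\lfloor(m-2)/4\rfloor$. Then $M\ge2$ and $4M+2\le m\le7M$. Put $d=14n$. For each $l\le d$ we shall select indices

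$$j(l,0)<j(l,1)<\dots<j(l,M).$$

They lie in $\{1,\dots,2M+1\}$ if $l$ is odd, and in $\{2M+2,\dots,4M+2\}$ if $l$ is even. Define

$$g_{l,i}=\cos\frac{i\pi}M\,f_l-\sin\frac{i\pi}M\,h_l,\qquad U_j=\{x:\langle x-z,g_{l,i}\rangle=0\text{ whenever }j(l,i)=j\}.$$

Each $U_j$ contains $z$, so the problem is normalized. The normals belonging to one $U_j$ are orthonormal. Therefore

$$P_{U_j}x=x-\sum_{j(l,i)=j}\langle x-z,g_{l,i}\rangle g_{l,i}.\tag{4.3}$$

*The answers.* Since $nm\le7nM$, we can divide the projections onto the $U_j$ into $7n$ rounds of $M$ queries. During round $l$, answer by (4.3), using only the terms whose first index is less than $l$.

At the end of round $l$, choose $e_l,f_l$ orthogonal to all points queried so far. Choose the $M+1$ indices $j(l,i)$ so that none was queried in round $l$. This is possible because $2M+1$ indices are available. For $l>7n$, choose any admissible indices, and choose $e_l,f_l$ orthogonal to all queried points and to $\hat x$.

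These answers are correct for the final sets. Indeed, consider a query $P_{U_j}x$ in round $l$. No term with first index $l$ occurs in (4.3), by the choice of $j(l,i)$. If $l'>l$, then $g_{l',i}$ lies in the span of $e_{l'-1},e_{l'},f_{l'}$, so it is orthogonal to $x$. It is also orthogonal to $z$, since $l'\ge2$. Hence these terms vanish.

*The product.* Move the origin to $z$. The first $2M+1$ projections act separately on the mutually orthogonal planes $\operatorname{span}\{h_l,f_l\}$ with $l$ odd, and fix their orthogonal complement. In each plane they project successively onto the lines making angles $0,\pi/M,\dots,\pi$ with $h_l$. Their product therefore sends $f_l$ to $0$ and $h_l$ to $-\cos^M(\pi/M)\,h_l$. The next $2M+1$ projections do the same for even $l$, and any remaining ones are the identity.

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projections onto the spans of the odd and the even $h_l$, and put $\omega=1+\cos^M(\pi/M)\in[1,2)$. The whole product leaves $X$ and $X^\perp$ invariant, and equals $(I-\omega\Pi_2)(I-\omega\Pi_1)$ on $X$. Thus

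$$\|V\hat x\|\ge\|v\|,\qquad v=e-(I-\omega\Pi_2)(I-\omega\Pi_1)e.$$

*The estimate.* Put $\xi_1=\Pi_1e$ and $\xi_2=\Pi_2(e-\omega\xi_1)$, so that $v=\omega(\xi_1+\xi_2)$. The sum $\xi_1+\xi_2$ is the image under $W^*$ of a vector of squared norm $\|\xi_1\|^2+\|\xi_2\|^2$. By (4.1),

$$(\|\xi_1\|^2+\|\xi_2\|^2)^{1/2}\le d\|v\|/\omega.\tag{4.4}$$

Let $\bar e=e-\frac\omega2\xi_1$ and $\vartheta=1-\omega/2$. Then

$$\Pi_1\bar e=\vartheta\xi_1,\qquad\Pi_2\bar e=\xi_2+\tfrac12\Pi_2(v-\omega\xi_2)=\vartheta\xi_2+\tfrac12\Pi_2v.$$

Since $\|W\bar e\|^2=\|\Pi_1\bar e\|^2+\|\Pi_2\bar e\|^2$, the bounds (4.1) and (4.4) give

$$\|e\|\le\|\bar e\|+\tfrac\omega2\|\xi_1\|\le d\big(\vartheta d+\tfrac12\big)\|v\|+\tfrac d2\|v\|=(d+\vartheta d^2)\|v\|.$$

Finally, $\vartheta\le\frac M2\big(1-\cos\frac\pi M\big)\le\frac{\pi^2}{4M}\le\frac{7\pi^2}{4m}$. With (4.2) and $d=14n$, we conclude that

$$\|V\hat x\|\ge\frac1{\sqrt2\,(14n+343\pi^2n^2/m)}\ge\frac1{5000}\min\Big\{\frac1n,\frac m{n^2}\Big\}.\qquad\square$$

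On a normalized problem, the method of Remark 1 with $x^0=0$ has $R\le2$ and $\Lambda\le2$. Stop it at $k=\lceil\log_2(8/\varepsilon)\rceil$ and compare (3.13) with Theorem 4.1. In case (c1), a sweep consists of $p+r\le2m$ projections. So in this case, for $m\ge10$ and $\varepsilon$ below an absolute constant, the deterministic worst-case cost of $\|V\hat x\|\le\varepsilon$ is

$$\Theta(\varepsilon^{-1/2})\ \text{ applications of }A,A^*\qquad\text{and}\qquad\Theta\big(\min\{m\varepsilon^{-1},\,m^{3/2}\varepsilon^{-1/2}\}\big)\ \text{ projections}.$$

The implied constants are absolute, and one method attains both orders.

## 5. Conclusions

The method of this paper keeps the strong convergence of [3], its four choices of $P_1,P_2$, and its independence of $\|A\|$. It weakens the assumption $\Gamma\ne\emptyset$ to $Z\ne\emptyset$ and gives the residual $O(1/N^2)$ after $N$ applications of $A$ and $A^*$, uniformly in the number of sets. On normalized problems in $\ell^2$, this order is optimal for deterministic methods, and so is the number of projections in case (c1) with $m\ge10$.

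The method stores $O(p+r)$ vectors, which is more than (1.2) requires. The rates concern the residual and the distances to the individual sets; no rate is asserted for $\|x^k-z_*\|$. The constants have not been optimized, no numerical experiments are reported, and Theorem 4.1 does not cover randomized methods.
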